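# On the structure of localized asymptotic minimizers in entropic uncertainty principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zozor and Vignat showed that several non-Gaussian families reach the bound of the entropic uncertainty relation per coordinate as the dimension $n$ grows, and asked which distributions do so. In this paper we answer this question without any symmetry assumption, for wave functions localized at scale $\sqrt n$ in position and in momentum. In the Shannon case the localization is a logarithmic moment condition, and the bound is asymptotically attained if and only if the wave function is, up to a vanishing error in $L^2$, a superposition of $e^{o(n)}$ Gaussian packets with coefficients of size $e^{o(n)}$. In the Rényi case, under an exponential tail condition, it is attained if and only if the wave function has correlation $e^{-o(n)}$ with one Gaussian packet. This is an inverse theorem for the sharp Hausdorff–Young inequality in high dimension. Both statements fail if localization is dropped.

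*Keywords:* entropic uncertainty relation, Rényi/Shannon entropy, asymptotic minimizers, Gaussian superpositions.

## 1. Introduction

Let $\Psi_n$ be a unit vector of $L^2(\mathbb R^n)$, with Fourier transform $\widehat\Psi_n(\xi)=(2\pi)^{-n/2}\int\Psi_n(x)e^{-i\xi\cdot x}dx$. Let $X_n$ and $\tilde X_n$ be random vectors with probability density functions (pdfs) $f_n=|\Psi_n|^2$ and $\tilde f_n=|\widehat\Psi_n|^2$. Their Shannon entropies obey the Bialynicki-Birula & Mycielski inequality (B.B.M.I.) [1, 2]
$$\delta(\Psi_n):=H(X_n)+H(\tilde X_n)-n(1+\log\pi)\ge0.\tag{1}$$
Equality holds only for Gaussian packets, and the same is true of the Rényi version [3, 4].

The weaker property $\delta(\Psi_n)=o(n)$ is shared by many other functions. Abe and Rajagopal [5] observed it for Cauchy vectors. Zozor and Vignat [6] proved it for all Student-t vectors and found it numerically for Student-r vectors. It also holds for various harmonic and hydrogenic states [7, 8]. These results rest on explicit formulas. It is shown in [6] that closeness to one Gaussian law does not explain them, and the conclusion of that paper leaves open the conditions under which the bound is asymptotically attained.

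Stability theorems address another regime. Those of Christ [9] for the Hausdorff–Young inequality and of El Fartass, Gavalakis and Kontoyiannis [10] for the entropy power inequality concern small deficits in a fixed dimension, whereas here the deficit may diverge. The closest result in our regime is due to Eldan, Lehec and Shenfeld [11]: a deficit $o(n)$ in the logarithmic Sobolev inequality places a measure at Wasserstein distance $o(\sqrt n)$ from a Gaussian mixture. That inequality involves no oscillation, and its deficit dominates (1), so the result does not give a structure theorem for (1).

We give necessary and sufficient conditions for localized wave functions. We borrow from Lieb [12] the use of Beckner's inequality under a moving window, from Carlen [13] the combination of holomorphy with the logarithmic Sobolev inequality, and from Eldan [14] the decomposition of a measure by a weak Gaussian observation.

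The plan is the following.

- We first recall the Rényi relation and state the two characterizations.
- We then study functions of almost constant modulus. For a suitable window, their phase-space distribution is a mixture of Gaussian clusters. The main difficulty is to exclude exponentially many clusters. We do so by extrapolating the windowed transform to the centres of the clusters, where Beckner's inequality with an exponent close to $1$ applies.
- Finally we deduce the general Rényi and Shannon cases and discuss the hypotheses.

## 2. The uncertainty relations and their asymptotic minimizers

For $1<p\le2$ and $\frac1p+\frac1q=1$, Beckner's inequality [2] is
$$\|\widehat\Psi\|_q\le C_p^n\|\Psi\|_p,\qquad C_p=(2\pi/p)^{-1/2p}(2\pi/q)^{1/2q}.\tag{2}$$
With $H_\lambda(X_n)=\frac1{1-\lambda}\log\int f_n^\lambda$ and $p<2$, it is equivalent to the Rényi relation of [6], since
$$\frac{H_{p/2}(X_n)+H_{q/2}(\tilde X_n)}n-\Big(\log2\pi+\frac{\log p}{p-2}+\frac{\log q}{q-2}\Big)=\frac{2p}{n(2-p)}\log\frac{C_p^n\|\Psi_n\|_p}{\|\widehat\Psi_n\|_q}.\tag{3}$$

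A *Gaussian packet* is a unit vector of $L^2$ of the form
$$g(x)=c\exp\big(-\tfrac14(x-m)^t\Sigma^{-1}(x-m)+i\tilde m\cdot x\big),$$
with $m,\tilde m$ real and $\Sigma$ real positive definite. Below, $n$ may run through any sequence tending to infinity.

**Theorem 1.** *Assume that the variables $\log(1+|X_n|^2/n)$ and $\log(1+|\tilde X_n|^2/n)$ are uniformly integrable. Then $\delta(\Psi_n)=o(n)$ if and only if there are Gaussian packets $g_{n,j}$ and complex numbers $c_{n,j}$, $1\le j\le N_n$, such that*
$$\Big\|\Psi_n-\sum_jc_{n,j}g_{n,j}\Big\|_2\to0,\qquad N_n\le e^{o(n)},\qquad\sum_j|c_{n,j}|\le e^{o(n)}.$$

The assumption holds when the energy per coordinate is bounded. It also allows infinite variances, as for Cauchy vectors or the uniform law on the ball of radius $\sqrt n$.

**Theorem 2.** *Let $1<p<2$ and $\Psi_n\in L^p$. Assume that, for some constants $R,c>0$,*
$$\|\Psi_n1_{|x|>R\sqrt n}\|_p\le e^{-cn}\|\Psi_n\|_p,\qquad\|\widehat\Psi_n1_{|\xi|\le R\sqrt n}\|_q\ge e^{-o(n)}\|\widehat\Psi_n\|_q.$$
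*Then (3) tends to $0$ if and only if there are Gaussian packets $g_n$ with*
$$|\langle\Psi_n,g_n\rangle|\ge e^{-o(n)}\|\Psi_n\|_p\|g_n\|_q.$$

The case $p>2$ follows by exchanging $\Psi_n$ and $\widehat\Psi_n$. In both theorems it is enough that the assumptions hold after a linear change of variables depending on $n$.

## 3. Asymptotic cases of equality

### 3.1 Conventions and Gaussian smoothing

Fix $1<p\le2$. All objects depend on $n$, and we pass to subsequences freely. We write $a\lesssim b$ for $a\le b+o(n)$, and $a\approx b$ when both inequalities hold. Constants do not depend on $n$. A statement proved for each fixed value of a parameter will also be used when the parameter varies slowly enough with $n$.

We denote by $G$ a standard Gaussian vector independent of everything else and by $\gamma_t$ the pdf of $\sqrt tG$. We put $W_t=W+\sqrt tG$ and $\eta(t)=\frac n2\log(2\pi et)$. Mutual information is $I$ and the Kullback–Leibler divergence is $D$. We use the following standard facts.

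- The Gibbs principle: $\log E_Pe^F=\max_Q\{E_QF-D(Q\|P)\}$. It gives $Q(A)\le(D(Q\|P)+1)/\log(1/P(A))$.
- The entropy power inequality (E.P.I.) [15]: in dimension $d$, $N=e^{2H/d}/2\pi e$ is superadditive on independent vectors. Equivalently, $H(\sqrt\lambda W+\sqrt{1-\lambda}W')\ge\lambda H(W)+(1-\lambda)H(W')$.
- Costa's theorem [16]: $N(W_t)$ is concave in $t$.
- A consequence of the I-MMSE formula [17]:
$$E|W-E[W|W_s]|^2\le2s\,I(W;W_s).\tag{4}$$
- Three Gaussian inequalities [18]. By Talagrand's, $W\sim Q$ can be coupled with $G$ so that $E|W-G|^2\le2D(Q\|\gamma_1)$. The logarithmic Sobolev inequality is $2D(Q\|\gamma_1)\le E_Q|\nabla\log(Q/\gamma_1)|^2$. For $1$-Lipschitz $F$, concentration gives $Ee^{s(F(G)-EF(G))}\le e^{s^2/2}$.

A law $Q$ is a *tilt* of $P$ if $D(Q\|P)=o(n)$. A tilt *given $U$* means that the conditional divergence, averaged over $U$, is $o(n)$. An event is *rare* if its probability is at most $e^{-cn}$ for some $c>0$. Rare events have probability $o(1)$ under every tilt. Conditioning on an event that is not rare produces a tilt, along a subsequence.

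For a law $\rho$, put $\rho_t=\rho*\gamma_t$ and $\sigma=\nabla\log\rho_t$. Define $d\ge0$ by $\rho_t=(2\pi t)^{-n/2}e^{-d^2/2t}$. The posterior law is $\rho(dx|y)=\gamma_t(y-x)\rho(dx)/\rho_t(y)$, and its mean is $y+t\sigma(y)$.

**Lemma 3.** *We have $t|\sigma|\le d$, so $d$ is $1$-Lipschitz. If $X\sim\rho$ and $Z$ is a tilt of $\gamma_t$ given $X$, then $H(X+Z)\approx H(X_t)$ as soon as one side is $O(n)$.*

**Proof.** The posterior mean of $|y-x|^2$ equals $d(y)^2-2tD(\rho(\cdot|y)\|\rho)$, which gives the first claim. By data processing, $H(X+Z)\approx-E\log\rho_t(X+Z)$. By Talagrand's inequality, the $L^2$ norms of $d(X+Z)$ and $d(X_t)$ differ by $o(\sqrt n)$. ∎

### 3.2 Derivation of the phase-space estimates

For $u,v$ in the unit ball of $L^p$, put $[u,v]=C_p^{-n}\int\hat uv$. This pairing is symmetric and bounded by $\|u\|_p\|v\|_p$. Denoting the Fourier transform also by $\mathcal F$, define
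$$Vu(y,\xi)=C_p^{-n}\mathcal F\big[u\,\gamma_{1/p}^{1/p}(\cdot-y)\big](\xi),\qquad\tilde Vv(y,\xi)=C_p^{-n}\mathcal F\big[v\,\gamma_{1/q}^{1/p}(\cdot-\xi)\big](y).$$
By (2),
$$\|Vu(y,\cdot)\|_q^p\le(|u|^p*\gamma_{1/p})(y),\qquad\|\tilde Vv(\cdot,\xi)\|_q^p\le(|v|^p*\gamma_{1/q})(\xi).\tag{5}$$
The function $C_p^{-n}\gamma_{1/p}^{1/p}=\gamma_{1/q}^{1/q}$ is its own Fourier transform, so Moyal's identity reads
$$[u,v]=\iint Vu\,\tilde Vv\,e^{iy\cdot\xi}\,dy\,d\xi.\tag{6}$$
For a random point $z=(Y,\tilde Y)$ of $\mathbb R^{2n}$, (5) and Jensen's inequality give
$$E\log|Vu(z)|\le-\mathcal H(z),\qquad\mathcal H(z):=\tfrac1pH(Y)+\tfrac1qH(\tilde Y|Y)=\big(\tfrac1p-\tfrac1q\big)H(Y)+\tfrac1qH(z).\tag{7}$$
With $g(x)=e^{-|x-y|^2/2+i\xi\cdot x}$ we also have
$$|Vu(y,\xi)|=(2\pi)^{-n/2}|\langle u,g\rangle|/\|g\|_q\le(2\pi)^{-n/2}.\tag{8}$$
Finally, $e^{|y|^2/2}Vu$ is entire in $\zeta=y-i\xi$, and $|y|^2-|\xi|^2=\mathrm{Re}\,\zeta\cdot\zeta$. Hence, for each $\alpha=(\alpha_1,\alpha_2)$,
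$$w_\alpha(y,\xi)=\log|Vu(y,\xi)|+\frac{|y-\alpha_1|^2}{2p}+\frac{|\xi-\alpha_2|^2}{2q}\tag{9}$$
is the logarithm of the modulus of an entire function of $\zeta$. This lets us pass from typical points of a Gaussian cluster to its centre.

**Lemma 4.** *Let $\|u\|_p\le1$ and let $z,\alpha$ be random points such that*

1. *$H(z)=O(n)$, and also $H(Y)=O(n)$ if $p<2$;*
2. *$E\log|Vu(z)|\gtrsim-\mathcal H(z)$;*
3. *$\mathcal H(z_t)\gtrsim\mathcal H(z)+nt/2-Ct^2n$ for small $t>0$;*
4. *$z-\alpha$ is a tilt of $\gamma_1$ given $\alpha$.*

*Then there is $\alpha'$ with $E|\alpha'-\alpha|^2=o(n)$ and $E\log|Vu(\alpha')|\gtrsim-\mathcal H(z)+n/2$.*

**Proof.** Let $\theta\to0$ so slowly that the divergence in hypothesis 4 is $o(\theta n)$. Put
$$F(s)=\theta^{-1}E_\alpha\log E_Ge^{\theta w_\alpha(\alpha+e^sG)}.$$
Hardy's convexity theorem on complex lines, together with the fact that sums preserve log-convexity, shows that $F$ is convex and nondecreasing. The Gibbs principle gives $F(0)\gtrsim L:=-\mathcal H(z)+n/2$.

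Fix $s$ with $F(s)\ge-Cn$. Given $\alpha$, let $G'$ have the Gibbs law in the definition of $F(s)$, and let $D'$ be its mean divergence from $\gamma_1$. Then $F(s)=Ew_\alpha(\alpha+e^sG')-D'/\theta$. By (8), the first term is at most $e^{2s}E|G'|^2\le C(n+D')$. Hence $D'=O(\theta n)$ and
$$F(s)\lesssim E\log|Vu(\alpha+e^sG')|+e^{2s}n/2.$$

For small $s>0$ and $1+t=e^{2s}$, Lemma 3 gives $\mathcal H(\alpha+e^sG')\approx\mathcal H(z_t)$. Then (7) and hypothesis 3 give $F(s)\lesssim L+Cs^2n$. By convexity, $F(-T)\gtrsim L-CTsn$ for every $T>0$, so $F(-T)\gtrsim L$. Use the last display at $s=-T$, take $\alpha'=\alpha+e^{-T}G'$, and let $T\to\infty$ slowly. ∎

**Lemma 5.** *Let $W$ have dimension $n$ or $2n$ and finite variance. Suppose that $H(W)\gtrsim H(G)$ and that $H(W_s)\lesssim H(\sqrt{1+s}\,G)$ for all large $s$. If $s\to\infty$ slowly, then $I(W;W_s)=o(n)$ and $W-E[W|W_s]$ is a tilt of $\gamma_1$ given $W_s$.*

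**Proof.** In dimension $d$ we have $I(W;W_s)\lesssim d/2s$. By (4) the mean square error is $\lesssim d$, while $H(W|W_s)\gtrsim H(G)-d/2s$. The divergence in question is therefore $\lesssim d/2s$. ∎

**Lemma 6.** *Let $\|u\|_p\le1$ and let $z$ have finite variance. Suppose that $H(z)\gtrsim2\eta(1)$, that $H(Y)\gtrsim\eta(1)$ if $p<2$, and that $E\log|Vu(z)|\gtrsim-\eta(1)$. Then $|Vu|\ge(2\pi)^{-n/2}e^{-o(n)}$ at some point within distance $3\sqrt n$ of the support of $z$.*

**Proof.** By (7) the assumed inequalities are equalities up to $o(n)$. The E.P.I. gives $H(z_t)\gtrsim2\eta(1+t)$, and $H(Y_t)\gtrsim\eta(1+t)$ if $p<2$. So hypotheses 1–3 of Lemma 4 hold.

Subharmonicity of (9) gives $E\log|Vu(z_t)|\gtrsim-\eta(1)-nt/2$. By (7), $H(z_t)\lesssim2\eta(1+t)+Ct^2n$. Costa's theorem, with $t\to0$, then gives $H(z_s)\lesssim2\eta(1+s)$ for every $s$. Lemma 5 supplies hypothesis 4.

Lemma 4 now gives $E\log|Vu(\alpha')|\gtrsim-\frac n2\log2\pi$ with $E|\alpha'-z|^2\lesssim2n$. We conclude by (8) and Markov's inequality. ∎

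### 3.3 The case of flat functions

#### 3.3.1 Extremal pairs

Let $u,v$ have unit $L^p$ norm and bounded support, and put $\rho=|u|^p$ and $\tilde\rho=|v|^p$. A *piece* of $u$ is its normalized restriction to a set of $\rho$-measure $e^{-o(n)}$. We call $u$ *flat of level $a$* if $\log\rho=-a+o(n)$ uniformly on $\{u\ne0\}$. Flat functions $u,v$ of levels $a,b$ form an *extremal pair* if
$$|[u,v]|\ge e^{-o(n)},\qquad a+b\approx\eta(1/p)+\eta(1/q).$$
This notion is invariant under dual linear changes of the two variables. For $\theta=1/r-1/p$ we have
$$\log\|u\|_r\approx\theta a,\qquad n\log(C_r/C_p)=-\theta\big(\eta(1/p)+\eta(1/q)\big)+O(\theta^2n).\tag{10}$$
When $p<2$, the condition on $a+b$ therefore follows from the condition on $[u,v]$, by using (2) on both sides of $p$.

We call $\rho$ *tame* if every $X'$ with values in its support satisfies $I(X';X'_t)\lesssim\omega(t)n$, where $\omega$ is a fixed finite function tending to $0$ at infinity. For a support in the ball of radius $R\sqrt n$, one can take $\omega(t)=R^2/2t$.

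Let $h(t)$ be the entropy of $\rho_t$. We call $\rho$, or $u$, *regular* if it is tame and $H(X'_t)\approx h(t)$ for every $t>0$ and every tilt $X'$ of $\rho$. Every tilt $Y'$ of $\rho_t$ then satisfies
$$H(Y')\approx-E\log\rho_t(Y')\approx h(t).\tag{11}$$
To see this, draw $X'$ from $\rho(\cdot|Y')$ and apply Lemma 3. It follows that $\{|\log\rho_t+h(t)|>\epsilon n\}$ is rare for $\rho_t$.

A tame function has a regular piece that keeps a given pairing of size $e^{-o(n)}$. Indeed, $\phi_t(x)=-E\log\rho_t(x+\sqrt tG)$ satisfies
$$E\phi_t(X')-D(X'\|\rho)\le H(X'_t)\le E\phi_t(X').\tag{12}$$
By tameness, $|\phi_t|\le C_tn$ outside a rare set. Partition the rest according to the integer parts of $\phi_t$ for the first $j$ positive rationals $t$, with $j\to\infty$ slowly. The triangle inequality selects one of the $e^{o(n)}$ cells. Regularity extends to real $t$ because $0\le H(X'_{t'})-H(X'_t)\le\frac n2\log(t'/t)$ for $t'>t$.

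Put
$$\ell(y,\xi)=\log|Vu(y,\xi)|-\tfrac1p\log\rho_{1/p}(y)-\tfrac1q\log\tilde\rho_{1/q}(\xi).$$

**Lemma 7.** *Suppose that $v$ is flat of level $b$ and $|[u,v]|\ge e^{-o(n)}$. If $p=2$, suppose that the pair is extremal. Let $z$ have pdf proportional to $|Vu||\tilde Vv|$. Then $z$ is a tilt of $\rho_{1/p}\otimes\tilde\rho_{1/q}$, $E\ell(z)\approx0$, and $H(\tilde Y)-H(Y)\approx b-\eta(1/p)$.*

**Proof.** Put $\tilde\ell=\log|\tilde Vv|-\frac1q\log\rho_{1/p}-\frac1p\log\tilde\rho_{1/q}$. Write $I=I(Y;\tilde Y)$, $D_1=D(Y\|\rho_{1/p})$ and $D_2=D(\tilde Y\|\tilde\rho_{1/q})$. From (5), (6) and the Gibbs principle,
$$qE\ell\le I+D_2,\qquad qE\tilde\ell\le I+D_1,\qquad E(\ell+\tilde\ell)\gtrsim I+D_1+D_2.$$
Hence $D_1$, $D_2$ and $(1-2/q)I$ are $o(n)$, and $E\log|\tilde Vv(z)|\approx-\frac1pH(\tilde Y)-\frac1qH(Y|\tilde Y)$.

Using (2) with an exponent $r\le2$, of conjugate $r'$, gives
$$E\log|\tilde Vv(z)|\le-\tfrac1rH(\tilde Y)-\tfrac1{r'}H(Y|\tilde Y)+\log\big((C_r/C_p)^n\|\gamma_{1/q}^{1/p}\|_r\|v\|_r\big).$$
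By (10), this implies
$$\theta\big(H(\tilde Y)-H(Y)+I-b+\eta(1/p)\big)\lesssim C\theta^2n.$$
If $p<2$, both signs of $\theta$ are allowed and we are done. If $p=2$, take $\theta>0$ and add the symmetric inequality for $u$. This gives $2I\lesssim a+b-2\eta(1/2)\approx0$, and both inequalities are then tight. ∎

For a regular extremal pair, apply the lemma after a dilation. By (11), whenever $ss'=1/pq$,
$$h(s)-a\approx\tilde h(s')-\eta(s'),\qquad\tilde h(s')-b\approx h(s)-\eta(s).\tag{13}$$
In particular, small noise adds little entropy:
$$h(\tau)-a,\ \ \tilde h(\tau)-b\ \lesssim\ \omega\big(1/(pq\tau)\big)\,n.\tag{14}$$

#### 3.3.2 Decomposition into Gaussian clusters

A regular $\rho$ is *balanced at $t$* if for each $\epsilon>0$ there is $C_\epsilon$ such that, for large $n$, all $X'$ and all invertible $M$,
$$H(X'+\sqrt tMG)\ge h(t)+t\log|\det M|-\epsilon n-C_\epsilon D(X'\|\rho).\tag{15}$$
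It is *weakly balanced at $t$* if $h(ts^2)\gtrsim h(t)+tn\log s$ for all $s>0$.

**Lemma 8.** *Let $\rho$ be regular and weakly balanced at $t$. Let $(X,Z)$ be a tilt of $\rho\otimes\gamma_t$ and $Y=X+Z$.*

*(a) We have $EZ\cdot\sigma(Y)\approx-tn$ and $E|\sigma(Y)|^2\approx n$. If $\rho$ is balanced, $M$ is a bounded random matrix and $(X,Z)$ is a tilt given $M$, then $EMZ\cdot\sigma(Y)\approx-tE\operatorname{tr}M$.*

*(b) If $X$ is a tilt of $\rho(\cdot|Y)$ given $(Y,U)$, then $E|E[Z|Y,U]+t\sigma(Y)|^2=o(n)$.*

*(c) For small $\epsilon$ there are smooth maps $\sigma_\epsilon$, with symmetric Jacobian of norm at most $1/\epsilon$ and $|\sigma_\epsilon|\le2d/t$, such that $E|\sigma_\epsilon(Y)-\sigma(Y)|^2=o(n)$ whenever $\epsilon\to0$.*

**Proof.** By (11), $Ed(Y)^2=O(n)$. Call a random vector $S$ an *approximate score* if, simultaneously for all $k\in\mathbb R^n$,
$$\log\rho_t(Y+k)\ge\log\rho_t(Y)+S\cdot k-|k|^2/2t-\Delta,$$
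where $\Delta\ge0$ and $E\Delta=o(n)$. By Jensen's inequality, $\sigma(Y)$ is one. So is $-E[Z|Y,U]/t$ under the hypothesis of (b), with $\Delta$ the conditional divergence.

Take $k=\kappa MZ$ with $|\kappa|$ small, and $M$ the identity in the weakly balanced case. Talagrand's coupling and the Lipschitz property of $d$ give
$$E\log\rho_t(Y+k)\lesssim-H\big(X+\sqrt t(1+\kappa M)G\,\big|\,M\big)\lesssim-h(t)-\kappa tE\operatorname{tr}M+C\kappa^2n.$$
Using (11) and both signs of $\kappa$, we obtain $ES\cdot MZ\approx-tE\operatorname{tr}M$ for every approximate score.

Let $Z_1=Z$. Let $Z_0=Y-X_0$, where $X_0$ is drawn from $\rho(\cdot|Y)$ conditionally independently of the rest. Both pairs $(Y-Z_j,Z_j)$ are tilts. With $S_j=-E[Z_j|Y,U]/t$, we get
$$ES_i\cdot S_j=-ES_i\cdot Z_j/t\approx n\qquad(i,j=0,1).$$
Since $S_0=\sigma(Y)$, this proves (a) and (b).

For (c), note that $\nabla\sigma\ge-1/t$. For $\epsilon\le t/2$ we can solve $y=y'+\epsilon\sigma(y')$ and put $\sigma_\epsilon(y)=\sigma(y')$. The stated bounds follow, and $|y-y'|\le2\epsilon d(y)/t$. The symmetrized divergence between $\rho(\cdot|y)$ and $\rho(\cdot|y')$ is the scalar product of $(y-y')/t$ with the difference of their means, so it is at most $C\epsilon d(y)^2$. Apply (b) with $X$ drawn from $\rho(\cdot|y'(Y))$. ∎

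In the next two lemmas, **$(u,v)$ is a regular extremal pair, and either $\rho$ is balanced at $1/p$ or $\tilde\rho$ is balanced at $1/q$.** By (13), both laws are then weakly balanced at these values. We write $\sigma,\tilde\sigma$ for the corresponding scores.

Let $P=\rho\otimes\gamma_{1/p}\otimes\tilde\rho\otimes\gamma_{1/q}$ be the law of $(X,Z,\tilde X,\tilde Z)$, and let $z=(Y,\tilde Y)=(X+Z,\tilde X+\tilde Z)$. Lemma 7 and the Gibbs principle give $E_Pe^{\ell}\ge e^{-o(n)}$, while (5) gives $E_Pe^{q\ell}\le1$. The law $\mu\propto e^{\ell(z)}P$ therefore satisfies
$$qE_\mu\ell\le D(\mu\|P)\lesssim E_\mu\ell.$$
So $\mu$ is a tilt of $P$, and $\ell=o(n)$ in $\mu$-probability. Expectations now refer to $\mu$.

**Lemma 9.** *There is $\alpha=(J,\tilde J)$ such that $z-\alpha$ is a tilt of $\gamma_1$ given $\alpha$. Moreover, $J$ is a function of $X$ plus independent noise, and $E|J-Y-\sigma(Y)|^2=o(n)$.*

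**Proof.** Put $m=Z+\sigma(Y)$, $\tilde m=\tilde Z+\tilde\sigma(\tilde Y)$ and $w=w_{(X,\tilde X)}$. Then $\nabla w=\nabla\ell+(m/p,\tilde m/q)$. Given $(X,\tilde X)$, the pdf of $z$ has logarithmic gradient $\nabla\ell-(pZ,q\tilde Z)$.

Away from the zeros of $Vu$, the Cauchy–Riemann equations give $\nabla_y^2w+\nabla_\xi^2w=0$. Let $M(X,Z)$ be a bounded symmetric matrix field, smooth in $Z$, whose divergence has at most linear growth. Integration by parts gives
$$E\big[(\operatorname{div}M+M(\nabla_y\ell-pZ))\cdot\nabla_yw+M(\nabla_\xi\ell-q\tilde Z)\cdot\nabla_\xi w\big]=0.\tag{16}$$
To justify this at the zeros, replace $e^w$ by $(e^{2w}+\varepsilon)^{1/2}$. Fatou's lemma applied to its Laplacian bounds the integral of $e^w|\nabla w|^2$ on a ball by a multiple of $\sup e^w$ on the double ball. Dominated convergence then shows that $(\nabla_y^2+\nabla_\xi^2)e^w$ has no singular part. There is no term at infinity, since the supports are bounded and the conditional pdf has Gaussian decay.

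*Step 1: $\nabla\ell$ is small.* Ordinary integration by parts and Lemma 8(a) give
$$E\nabla_y\ell\cdot Z=pE|Z|^2-n\approx0,$$
$$E(\nabla_y\ell-pZ)\cdot m=-n-E\operatorname{div}\sigma=-n-p^2E|Z|^2+pn+E|\sigma|^2\approx0.$$
The same holds on the conjugate side. With $M$ the identity, (16) becomes $E|\nabla\ell|^2=o(n)$. When $\|M\|=O(1)$ and $E|\operatorname{div}M|^2=O(n)$, (16) thus reduces to
$$\tfrac1pE(pMZ-\operatorname{div}M)\cdot m+EM\tilde Z\cdot\tilde m\approx0.\tag{17}$$

*Step 2: $m$ hardly depends on the noise.* The argument is symmetric, so suppose that $\tilde\rho$ is balanced. Given $(X,Z)$, the pair $(\tilde X,\tilde Z)$ is a tilt. By Talagrand's inequality and Lemma 8(a), the second term of (17) is $o(n)$.

Let $m_\epsilon=Z+\sigma_\epsilon(X+Z)$, and let $\bar m(X)$ be its average over $Z\sim\gamma_{1/p}$. Let $O_s$ be the Ornstein–Uhlenbeck semigroup in $Z$ with generator $p^{-1}\Delta-Z\cdot\nabla$. The field
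$$M=p^{-1}\int_0^\infty e^{-s}O_s\nabla m_\epsilon\,ds$$
is symmetric, is bounded for fixed $\epsilon$, and satisfies $pMZ-\operatorname{div}M=m_\epsilon-\bar m$. So (17) gives $E(m_\epsilon-\bar m)\cdot m\approx0$. Talagrand's inequality gives $E(m_\epsilon-\bar m)\cdot\bar m\approx0$. Letting $\epsilon\to0$ slowly, Lemma 8(c) yields $E|m-\bar m(X)|^2=o(n)$.

Now exchange the two sides. For $M=M(\tilde X,\tilde Z)$ the cross term is $EMZ\cdot m\approx EMZ\cdot\bar m(X)$. This is $o(n)$ because $Z$ is a tilt of $\gamma_{1/p}$ given $(X,\tilde X,\tilde Z)$. Hence $\tilde m$ is likewise close to a function of $\tilde X$. We have found $\alpha_0=(J_0(X),\tilde J_0(\tilde X))$ with
$$E|\alpha_0-z-(\sigma,\tilde\sigma)|^2=o(n).$$

*Step 3: the clusters are Gaussian.* Put $\alpha=\alpha_0+\epsilon G$, with a new $\epsilon\to0$ slowly. The last estimate gives $I((X,\tilde X);\alpha\,|\,z)=o(n)$. Given $z$, the pair $(X,\tilde X)$ follows the product of the two posterior laws, so Lemma 8(b) applies on both sides.

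The logarithmic gradient of the pdf of $z$ given $\alpha$ is $\nabla\ell-E[(pZ,q\tilde Z)|z,\alpha]$. Up to $o(\sqrt n)$ in $L^2$ it equals $(\sigma,\tilde\sigma)$, hence $\alpha-z$. The logarithmic Sobolev inequality concludes the proof. ∎

#### 3.3.3 The number of clusters

The quantities $k=h(1/p)-\eta(1)$ and $\tilde k=\tilde h(1/q)-\eta(1)$ measure the logarithms of the numbers of clusters in position and in momentum. By Lemma 9, both are $\gtrsim0$.

**Lemma 10.** *We have $\tilde h(1/q)\approx\eta(1)$.*

**Proof.** Fix $0<\tau<1/2$ and put $a'=a-k$. By (13), $a'\approx\eta(1/q)-\tilde k$.

*Step 1: isolating one position cluster.* Call $x\in\{u\ne0\}$ good if, with probability at least $0.9$, $|\log\rho_t(x+\sqrt tG)+h(t)|\le\epsilon n$ for both $t=\tau$ and $t=1/p$. Let $A_J$ be the set of good points with $\big||x-J|-\sqrt{n/q}\big|\le2\epsilon\sqrt n$, and let $u_J=u1_{A_J}$.

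Lemma 8(a) gives $E|Z+\sigma(Y)|^2\approx n/q$ under every tilt of $P$. Together with (11), this shows that the event
$$B=\{X\text{ is not good}\}\cup\big\{\big||X-Y-\sigma(Y)|-\sqrt{n/q}\big|>\epsilon\sqrt n\big\}$$
is rare for $P$. Let $\ell'$ be obtained from $\ell$ by replacing $Vu$ with $V(u-u_J)$. By (5),
$$E_P\big[e^{q\ell'};\,|J-Y-\sigma(Y)|\le\epsilon\sqrt n\big]\le E_P\big[P(B|Y)^{q/p}\big]\le e^{-cn}.$$
Hence $|Vu_J(z)|\ge|Vu(z)|/2$ with $\mu$-probability $1-o(1)$. Let $\epsilon\to0$ slowly. With probability $1-o(1)$,
$$\log|Vu_J(z)|\gtrsim-\tfrac1ph(1/p)-\tfrac1q\tilde h(1/q).\tag{18}$$

Condition on this event, and then on a value of $J$ chosen by Markov's inequality. We keep (18) and two further properties: $z-\alpha$ is a tilt of $\gamma_1$ given $\alpha$, and $\tilde Y$ is a tilt of $\tilde\rho_{1/q}$ given $Y$. Translate so that $J=0$, and write $A=A_J$.

*Step 2: the size of the cluster.* With suitable $o(n)$ terms, let
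$$\Omega=\{y:|y|^2\le n+o(n),\ \log\rho_{1/p}(y)\le-h(1/p)+o(n)\}.$$
Then $\rho_{1/p}(\Omega)\le e^{-k+o(n)}$, and for $x\in A$ the point $x+G/\sqrt p$ lies in $\Omega$ with probability at least $0.9-o(1)$.

Let $S$ be the set of $y$ such that $\log\rho_\tau(y)\ge-h(\tau)-\epsilon n$ and $y+\sqrt{1/p-\tau}\,G\in\Omega$ with probability at least $1/2$. It lies in a ball of radius $C\sqrt n$, and $\rho_\tau(S)\le2\rho_{1/p}(\Omega)$. Using flatness and Markov's inequality, we obtain
$$\log\rho(A)\lesssim-k,\quad\log|A|\lesssim a',\quad\log|S|\lesssim h(\tau)-k,\quad\int_S\gamma_\tau(y-x)\,dy\ge\tfrac12\ \ (x\in A).\tag{19}$$

*Step 3: moving to the centres.* Apply Lemma 4 to $e^{k/p-o(n)}u_J$, which has norm at most $1$. By (11), for $t\ge0$,
$$\mathcal H(z_t)\approx\tfrac1p\eta(1+t)+\tfrac1q\tilde h(1/q+t).$$
So the hypotheses follow from (18) and weak balance. We get $\alpha'=(W,\Xi)$ with $E|W|^2+E|\Xi-\tilde J|^2=o(n)$ and, by (8), $E\log|\Theta|\gtrsim0$, where
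$$\Theta=\int\varphi(x)e^{(W-i\Xi)\cdot x}dx,\qquad\varphi=e^{k/p+\tilde k/q}\,u_J\,\gamma_{1/q}^{1/q}.$$
On $A$ we have $|x|^2\approx n/q$, so $|\varphi|\le e^{-a'+o(n)}1_A$. Hence $\log|\Theta|\le|W|\sqrt n+o(n)$, and therefore $\log|\Theta|=o(n)$ in probability.

Let $\bar\nu$ be the pdf of $\Xi+G$, and let $\bar d$ be the associated function of Lemma 3. Define $d_0\ge0$ by $(2\pi)^{-n/2}e^{-d_0^2/2}=e^{-\tilde h(1/q)}$, so that $d_0$ is of order $\sqrt n$. For fixed $\epsilon'>0$, the set $\{\bar d<d_0-\epsilon'\sqrt n\}$ has volume at most $e^{\tilde h(1/q)-cn}$. By (11) it is rare for $\tilde\rho_{1/q}$, so $\tilde Y$ avoids it with probability $1-o(1)$. Since $\bar d$ is $1$-Lipschitz, Talagrand's coupling and concentration give $E_G\bar d(\Xi+G)\ge d_0-o(\sqrt n)$ with probability $1-o(1)$.

Let $\mathcal G$ be an event of probability at least $1/2$ on which this last bound holds, $|W|=o(\sqrt n)$ and $|\Theta|\ge e^{-o(n)}$. Put
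$$\Phi(x)=E\Big[1_{\mathcal G}\frac{\bar\Theta}{|\Theta|}e^{(W-i\Xi)\cdot x}\Big],\qquad\nu=E[1_{\mathcal G}\gamma_1(\cdot-\Xi)].$$
Then $\int\varphi\Phi\ge e^{-o(n)}$. By Hölder's inequality and (19),
$$\int_A|\Phi|^{1/\tau}\ge e^{a'-o(n)}.\tag{20}$$

*Step 4: Beckner's inequality near the exponent $1$.* Let $r=1/(1-\tau)$. Use $\nu\le\bar\nu$, the bound $\bar d^2\ge d_0^2+2d_0(\bar d-d_0)$, and concentration. They give
$$\|\nu\|_r^{1/\tau}\le\big(E[1_{\mathcal G}\,\bar\nu(\Xi+G)^{r-1}]\big)^{1/(r-1)}\le e^{-\tilde h(1/q)+C\tau n+o(n)},$$
with $C$ independent of $\tau$. On the other hand, $\|\gamma_1\|_r^{1/\tau}\ge e^{-\eta(1)}$.

For $y\in S$, the inverse Fourier transform of $\Phi(x)e^{-|x-y|^2/2}$ is bounded in modulus by $e^{o(n)}(2\pi)^{n/2}\nu$. Apply (2) with exponent $r$, and compare with the equality case $\Phi=1$, $\nu=\gamma_1$. This gives
$$\int|\Phi(x)|^{1/\tau}\gamma_\tau(x-y)\,dx\le e^{o(n)}\big(\|\nu\|_r/\|\gamma_1\|_r\big)^{1/\tau}\le e^{-\tilde k+C\tau n+o(n)}.$$
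Integrate over $y\in S$ and use (19) and (20). We find $\tilde k\lesssim h(\tau)-a+C\tau n$. By (14), letting $\tau\to0$ proves the lemma. ∎

#### 3.3.4 The choice of the window

It remains to produce a balanced law.

**Theorem 11.** *Let $u,v$ satisfy the assumptions of Lemma 7 and be supported in the ball of radius $R\sqrt n$. Along a subsequence, there are a regular piece $v_1$ of $v$ and a piece $v_2$ of $v_1$ with the following properties.*

- *$v_1$ satisfies (14) with $\omega(t)=R^2/2t$.*
- *$|[u,v_2]|\ge e^{-o(n)}$.*
- *After a linear change of variables, $v_2$ is regular, has level $\approx\eta(1/p)$, and satisfies $\tilde h(t)\approx\eta(1/p+t)$ for all $t\ge1/q$.*

**Proof.** We first note that a function paired to order $e^{-o(n)}$ with another one, both supported in this ball, has a flat piece with the same property. Indeed, for large $C$, the region $|u|^p<e^{-Cn}$ contributes exponentially little by (2). So does the region $|u|^p>e^{Cn}$, by the $L^1\times L^1$ bound on the pairing. Only $O(n)$ dyadic levels remain. The levels of an extremal pair in the ball are $O(n)$, since each is at most $Cn$ and their sum is prescribed.

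*Step 1: an optimal window.* For positive definite $T$, let $\tilde\rho_T$ be the pdf of $\tilde X+TG$, where $\tilde X\sim\tilde\rho$. Put
$$\phi_T(x)=-E\log\tilde\rho_T(x+TG)-\tfrac1q\log\det T,\qquad\mathcal J_T(X')=H(X'+TG)-\tfrac1q\log\det T.$$
Write $D'=D(X'\|\tilde\rho)$. As in (12), and by the E.P.I. and flatness,
$$E\phi_T(X')-D'\le\mathcal J_T(X')\le E\phi_T(X'),\qquad\mathcal J_T(X')\ge\tfrac1pH(X')-Cn\ge-C'n-D'.\tag{21}$$

Let $L(S)=|[u,v1_S]|\le\tilde\rho(S)^{1/p}$. Call a number $\beta$ admissible if, along a subsequence, there are $T$ and $S\subset\{\phi_T\le\beta n\}$ with $L(S)\ge e^{-o(n)}$. Large numbers are admissible by tameness, and admissible numbers are bounded below by (21). Let $\beta_*$ be their infimum. A diagonal choice gives $T_*$ and $S_*\subset\{\phi_{T_*}\le\beta_*n+o(n)\}$ with $L(S_*)\ge e^{-o(n)}$.

For each $j$ there is $c_j>0$ such that, for large $n$, every subset of every set $B_{T,j}=\{\phi_T\le(\beta_*-1/j)n\}$ has $L\le e^{-2c_jn}$. Remove such sets from $S_*$ one after another, as long as one of them meets the remainder in measure at least $e^{-c_jn}$. There are at most $e^{c_jn}$ removals, so $L$ decreases by at most $e^{-c_jn}$. Do this for all $j\le j_n$, with $j_n\to\infty$ slowly. The remainder $S$ has $L(S)\ge e^{-o(n)}$ and $\tilde\rho(S\cap B_{T,j})\le e^{-c_jn}$.

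A vector $X'$ with values in $S$ lies in $B_{T,j}$ with probability $\varepsilon\le(D'+1)/c_jn$. By (21), applied to the conditional law, this event contributes at least $-C'\varepsilon n-D'-1$ to $E\phi_T(X')$. Therefore, for all $T$,
$$\mathcal J_T(X')\ge(\beta_*-1/j)n-C_j(D'+1),\qquad\mathcal J_{T_*}(X')\lesssim\beta_*n.\tag{22}$$

*Step 2: the window preserves tameness.* Choose a regular piece $v_1$ of $v1_S$ with $|[u,v_1]|\ge e^{-o(n)}$. Together with a flat regular piece of $u$, it forms a regular extremal pair. So its law $X'$ satisfies (14).

Write $T=T_*$, $T^-=\min(T,K)$ and $T^+=\max(T,1/K)$, the operations acting on eigenvalues. Since $(T^-)^{-2}\le T^{-2}+K^{-2}$,
$$I(X';X'+T^-G)\le I(X';X'+TG)+R^2n/2K^2.$$
Since $(T^+)^2\le T^2+K^{-2}$, data processing and (14) give
$$H(X'+T^+G)-H(X'+TG)\le H(X'+G/K)-H(X')\lesssim Cn/K^2.$$
By (22), $\mathcal J_{T^\pm}(X')\gtrsim\mathcal J_T(X')$. It follows that $\log\det T-\log\det T^-$ and $\log\det T^+-\log\det T$ are both $\lesssim Cn/K^2$.

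Entropy increases with the noise covariance. For every $W$ in the ball we therefore have
$$I(W;T^{\pm1}W+\sqrt tG)\lesssim K^2R^2n/2t+Cn/K^2.$$
Take $K=t^{1/4}$. The change of variables $(X,\tilde X)\mapsto(\sqrt q\,TX,\ T^{-1}\tilde X/\sqrt q)$ thus keeps both laws tame.

In the new variables, choose a regular piece $v_2$ of $v_1$ with $|[u,v_2]|\ge e^{-o(n)}$. Choose also a flat regular piece of $u$ that forms an extremal pair with $v_2$. Our notation now refers to this pair. By (22), $\tilde\rho$ is balanced at $1/q$.

*Step 3: two applications of Lemma 10.* The first gives $\tilde h(1/q)\approx\eta(1)$. By weak balance, the entropy power of $\tilde\rho_t$ is at least $(qt)^{1/q}-o(1)$, and this bound has slope $1$ at $t=1/q$. Costa's theorem gives $\tilde h(t)\lesssim\eta(1/p+t)$ for $t\ge1/q$. The E.P.I. gives the reverse inequality.

Put $\lambda=p/q$. In law,
$$\sqrt\lambda X'+MG/\sqrt p=\sqrt\lambda\,(X'+MG/\sqrt q)+\sqrt{1-\lambda}\,MG'.$$
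For $X'=\tilde X$ and $M$ the identity, this vector has entropy $\approx\eta(1)$, by the formula just found for $\tilde h$. The E.P.I. and (15) then show that the law of $\sqrt\lambda\tilde X$ is balanced at $1/p$, since $\lambda/q+1-\lambda=1/p$.

Apply Lemma 10 to the exchanged pair, with laws those of $\sqrt\lambda\tilde X$ and $X/\sqrt\lambda$. For this pair both $h(1/p)$ and $\tilde h(1/q)$ are $\approx\eta(1)$. By (13), the level of $\sqrt\lambda\tilde X$ is $\approx\eta(1/q)$. So $v_2$ has level $\approx\eta(1/p)$. ∎

### 3.4 The general Rényi case

**Proof of Theorem 2.** Every Gaussian packet satisfies $\|g\|_q=C_p^n\|\hat g\|_p$. Hence $|\langle\Psi,g\rangle|\le C_p^{-n}\|\widehat\Psi\|_q\|g\|_q$, which proves sufficiency.

Conversely, suppose that (3) tends to $0$. Let $u$ be the normalized restriction of $\Psi$ to the ball of radius $R\sqrt n$. By the assumptions and (2), the $L^q$ norm of $\hat u$ on that ball is at least $C_p^ne^{-o(n)}$. Duality gives $v$, supported in the ball, with $|[u,v]|\ge e^{-o(n)}$. We may take $v$ flat, as at the start of the last proof.

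Apply Theorem 11, and then Lemma 7 to $(u,v_2)$ in the new variables. Using (11), we obtain
$$H(Y)\approx H(\tilde Y)\approx\eta(1),\qquad H(z)\approx2\eta(1),\qquad E\log|Vu(z)|\approx-\eta(1).$$
Lemma 6 and (8) give a Gaussian packet with $|\langle u,g\rangle|\ge e^{-o(n)}\|g\|_q$. This property is invariant under the change of variables, and the exponentially small tail of $\Psi$ does not affect it. Every subsequence has a further subsequence of this kind, so the conclusion holds along the whole sequence. ∎

### 3.5 The general Shannon case

Here $p=2$ and $\kappa=1+\log\pi$. For a unit vector $\Psi$, the function $|V\Psi|^2$ is a pdf whose marginals are the laws of $X_{1/2}$ and $\tilde X_{1/2}$. We use two elementary facts.

First, the Cauchy pdf $\chi$ of scale $\sqrt n$ satisfies
$$-\log\chi(x)\le Cn+n\log(1+|x|^2/n).\tag{23}$$
Second, consider $e^{o(n)}$ forms $Q_j(x)=(x-m_j)^t\Lambda_j(x-m_j)$ with $0\le\Lambda_j\le C$. For fixed $s$, concentration and a union bound give, uniformly in $x$,
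$$\max_j\Big|\sqrt{Q_j(x+\sqrt sG)}-\sqrt{Q_j(x)+s\operatorname{tr}\Lambda_j}\Big|=o(\sqrt n)\quad\text{in }L^2.\tag{24}$$

#### 3.5.1 Proof of Theorem 1: sufficiency

Fix $\tau>0$. Let $m_j,\tilde m_j,\Sigma_j$ be the parameters of $g_j$, and put $\tilde\Sigma_j=\Sigma_j^{-1}/4$. Let $Q_j,\tilde Q_j$ have centres $m_j,\tilde m_j$ and matrices $\Lambda_j=(\Sigma_j+\tau)^{-1}$, $\tilde\Lambda_j=(\tilde\Sigma_j+\tau)^{-1}$. Put
$$\Omega_j=\big\{Q_j(y)\le(1+\tau)n+\tfrac12\operatorname{tr}\Lambda_j,\ \ \tilde Q_j(\xi)\le(1+\tau)n+\tfrac12\operatorname{tr}\tilde\Lambda_j\big\}.$$
Its complement is rare for $|Vg_j|^2$, uniformly in $j$. By the triangle inequality, $|V\Psi|^2$ gives mass $1-o(1)$ to $\bigcup_j\Omega_j$.

Couple $X$ and $\tilde X$ with $z\sim|V\Psi|^2$ through its marginals. By (24), there is a random index $j$ such that $Q_j(X)$ and $\tilde Q_j(\tilde X)$ are at most $(1+2\tau)n$ with probability $1-o(1)$. If also $|X|,|\tilde X|\le R\sqrt n$, the two vectors lie in the ellipsoids
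$$\{Q_j+4\tau|x|^2\le\lambda n\},\qquad\{\tilde Q_j+4\tau|\xi|^2\le\lambda n\},\qquad\lambda=1+2\tau+4\tau R^2.$$
A computation on eigenvalues gives $(\Lambda_j+4\tau)(\tilde\Lambda_j+4\tau)\ge4$. The product of the two volumes is therefore at most $(\pi e\lambda)^n$.

Conditioning on $j$ costs $o(n)$ in entropy. On the exceptional event, bound both entropies by (23). Uniform integrability gives
$$\limsup\delta(\Psi_n)/n\le\log\lambda+\varepsilon(R),\qquad\varepsilon(R)\to0\text{ as }R\to\infty.$$
Let $\tau\to0$ and then $R\to\infty$. ∎

#### 3.5.2 Proof of Theorem 1: necessity

Suppose that $\delta(\Psi)=o(n)$. We claim that if $\|\varphi\|_2=1$ and $|\langle\varphi,\Psi\rangle|\ge\epsilon_0>0$, then along a subsequence $|\langle\varphi,g\rangle|\ge e^{-o(n)}$ for some Gaussian packet $g$.

This claim suffices. By the Hahn–Banach theorem, it implies that for every $\epsilon_0$ and large $n$, $\Psi$ is within $\epsilon_0$ of a superposition with $\sum|c_j|\le e^{\epsilon_0n}$. Sampling $\lceil e^{3\epsilon_0n}\rceil$ terms with probabilities proportional to $|c_j|$, as in Maurey's argument [19], adds a vanishing error. Then let $\epsilon_0\to0$ slowly.

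*Step 1: matching the level sets.* The variables $\beta=-\frac1n\log f_n(X)$ and $\tilde\beta=-\frac1n\log\tilde f_n(\tilde X)$ are uniformly integrable. For the upper tail, use (23) and $\Pr(\chi(X)/f_n(X)>e^t)\le e^{-t}$. For the lower tail, the set $\{f_n\ge e^{tn}\}$ has volume at most $e^{-tn}$. The Hilbert–Schmidt bound for the product of a position cutoff and a momentum cutoff then gives
$$\Pr(\beta\le-t)\le2e^{(C-t/2)n}+2\Pr\big(|\tilde X|>e^{t/2}\sqrt n\big).$$
Pass to limit laws of $\beta$ and $\tilde\beta$. Their means add up to $\kappa$.

Let $\Pi_s$ be the position cutoff to $\{f_n\ge e^{-sn}\}$, and $\tilde\Pi_t$ its momentum analogue. For $s+t<\kappa$, Hölder's inequality and (2) with an exponent close to $2$ give $\|\Pi_s\tilde\Pi_t\|\to0$. Hence $\|\Pi_s\Psi\|^2+\|\tilde\Pi_t\Psi\|^2\le1+o(1)$.

In the limit, $\beta$ thus dominates $\kappa-\tilde\beta$ stochastically. Their means agree, so their laws agree. At each continuity point $s$, the vectors $\Pi_s\Psi$ and $\tilde\Pi_{\kappa-s}\Psi$ are asymptotically orthogonal and their squared norms add up to $1+o(1)$. Their sum is therefore $\Psi+o(1)$. For continuity points $s<s'$,
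$$(\Pi_{s'}-\Pi_s)\Psi=(\tilde\Pi_{\kappa-s}-\tilde\Pi_{\kappa-s'})\Psi+o(1).\tag{25}$$

*Step 2: covering $f_n$ by few Gaussians.* Fix $R\ge2$ with $\Pr(|X|^2>(R^2-2)n)\le\epsilon_0^2/32$, and let $\mathcal B$ be the ball of radius $R\sqrt n$. Fix a small $\epsilon$. Choose $R'\ge R$ so that $\widehat\Psi$ has norm at most $\epsilon/4$ outside the ball of radius $R'\sqrt n$, and put $\tau=\epsilon/(4R'^2)$.

Let $S\subset\mathcal B$ satisfy $\Pr(X\in S)\ge\epsilon$. Split $\langle1_S\Psi,\Psi\rangle$ into finitely many bands, up to a tail of at most $\epsilon/4$. Use (25), and cut off the momentum at $R'\sqrt n$. By the Cauchy–Schwarz inequality the total error from this cutoff is at most $\epsilon/4$, so one band keeps a scalar product bounded below.

Let the width of the bands tend to $0$ slowly. We obtain an extremal pair in which $v$ is a piece of $\overline\Psi$ supported in $S$. Let $b$ be its level. Theorem 11 and Lemma 5, the latter after a dilation, give a posterior law $X'$ that is a tilt both of $|v_2|^2$ and of a Gaussian law.

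Return to the original variables. We may take this Gaussian to have the mean $m$ and the covariance $\Sigma$ of $X'$. By data processing and (14) for $v_1$,
$$\tfrac12\log\det\big(2\pi e(\Sigma+\tau)\big)\approx H(X'_\tau)\lesssim b+2R'^2\tau n.$$
Let $\Gamma$ be the Gaussian pdf with mean $m$ and inverse covariance $\Lambda=(\Sigma+\tau)^{-1}+\tau$. Then $\tau\le\Lambda\le2/\tau$ and
$$E\log(f_n/\Gamma)(X')\lesssim3R'^2\tau n=3\epsilon n/4.$$
This logarithm is at least $-Cn$, so $\{\Gamma\ge e^{-\epsilon n}f_n\}$ has probability bounded below for $X'$. Since $X'$ is a tilt of $f_n$, this set meets $S$ in $f_n$-measure at least $e^{-o(n)}$.

The argument applies to every sequence of sets $S$, along every subsequence, so the last bound is uniform in $S$. Repeated removal gives $e^{o(n)}$ Gaussian pdfs $\Gamma_j$, with $m_j\in\mathcal B$ and $\tau\le\Lambda_j\le2/\tau$, such that $\max_j\Gamma_j\ge e^{-\epsilon n}f_n$ on $\mathcal B$ outside a set of probability $\epsilon$. Add $\gamma_1$ to the family. Uniform integrability of $\beta$ gives
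$$E\Big[1_{\mathcal B}(X)\log^+\frac{f_n(X)}{\max_j\Gamma_j(X)}\Big]\le\varepsilon(\epsilon)\,n,\qquad\varepsilon(\epsilon)\to0\text{ as }\epsilon\to0.\tag{26}$$

*Step 3: a weak measurement selects one Gaussian.* Observe $y=X+\sqrt sG$, and let $\rho_s$ be its pdf. Put $e_y=\gamma_s(y-\cdot)^{1/2}$ and $\Psi_y=e_y\Psi/\rho_s(y)^{1/2}$, so that $|\Psi_y|^2$ is the posterior pdf. Conditioning on the integer part of $\log(1+|X|^2/n)$ shows that $\limsup_nI(X;y)/n\to0$ as $s\to\infty$.

Let $\mathcal Y=\{(s-1)n\le|y|^2\le(s+R^2-1)n\}$. It has probability at least $1-\epsilon_0^2/32-o(1)$. Given $X=x\notin\mathcal B$, its probability is at most $e^{-c|x|^2}$.

By (24), on the event $X\in\mathcal B$ the observation $y$ determines all the numbers $\log\Gamma_j(X)$, up to a maximal error $o(n)$ in $L^1$. Let $j(y)$ maximize these estimates, and put $\Delta(y)=D(|\Psi_y|^2\|\Gamma_{j(y)})$. By (26),
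$$E[1_{\mathcal Y}\Delta]\lesssim I(X;y)+\varepsilon(\epsilon)n.$$
Let $\epsilon\to0$ and $s\to\infty$ slowly, with $s\tau\to\infty$. Then $E[1_{\mathcal Y}\Delta]=o(n)$.

The measurement does not increase the mean deficit. By dilation it is enough to check this for $s=1/2$. For $z\sim|V\Psi|^2$, the chain rule gives
$$E\delta(\Psi_Y)=H(X)-H(Y)+H(\tilde Y|Y)-\eta(1/2).$$
The conjugate expression is nonnegative by (1), and the sum of the two is $\delta(\Psi)-2I(Y;\tilde Y)$. Therefore
$$E\delta(\Psi_Y)\le\delta(\Psi),\qquad H(z)\le2H(Y)-H(X)+\eta(1/2)+\delta(\Psi).\tag{27}$$

Thus, outside a set of probability at most $\epsilon_0^2/16$, we have $y\in\mathcal Y$, $\Delta(y)=o(n)$, $\delta(\Psi_y)=o(n)$, and $|\Psi_y|^2$ has mass $1-o(1)$ on $\mathcal B$. Since $\langle\varphi,\Psi\rangle=\int\langle e_y\varphi,e_y\Psi\rangle dy$, the Cauchy–Schwarz inequality gives such a $y$ with
$$\|e_y\varphi\|\ge\tfrac{\epsilon_0}4\rho_s(y)^{1/2},\qquad|\langle\varphi_y,\Psi_y\rangle|\ge\tfrac{\epsilon_0}4,\qquad\varphi_y:=e_y\varphi/\|e_y\varphi\|.$$

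*Step 4: conclusion.* Use affine coordinates in which $\Gamma_{j(y)}=\gamma_{1/2}$, and apply the second inequality of (27) to $\Psi_y$. For this state,
$$H(X)=\tfrac n2\log\pi+E|X|^2-\Delta(y),\qquad2H(Y)\le n\log2\pi+E|X|^2+n/2.$$
So the entropy of $|V\Psi_y|^2$ is $\lesssim2\eta(1)$.

Lieb's inequality [12] states that $\int|V\psi|^{2r}\le(2\pi)^{-n(r-1)}r^{-n}$ for unit $\psi$ and $r\ge1$. With $r$ close to $1$, it shows that $-\log|V\psi|^2\gtrsim2\eta(1)$ with probability $1-o(1)$ under $|V\psi|^2$. This quantity is always nonnegative.

It follows that $|V\Psi_y|^2$ has mass $1-o(1)$ on a bounded set $\Omega$ with $\log|\Omega|\lesssim2\eta(1)$. We may require the position coordinate on $\Omega$ to be $O(\sqrt{n/\tau})$ in the original variables. Since $V$ is an isometry, $|V\varphi_y|^2$ has mass bounded below on $\Omega$.

Let $z$ follow the normalized restriction of $|V\varphi_y|^2$ to $\Omega$. The volume bound and Lieb's inequality give
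$$-2E\log|V\varphi_y(z)|\approx H(z)\approx2\eta(1).$$
By Lemma 6, $|\langle\varphi_y,g\rangle|\ge e^{-o(n)}$ for a Gaussian packet $g$. In the original variables, $|g|^2$ has mean $O(\sqrt{n/\tau})=o(\sqrt{sn})$ and covariance at most $1/\tau=o(s)$.

Since $|y|^2=sn(1+o(1))$, we have
$$\|e_yg\|^2=(|g|^2*\gamma_s)(y)\le e^{-\eta(s)+o(n)},\qquad\rho_s(y)\ge e^{-\eta(s)-o(n)}.$$
Hence $|\langle\varphi,e_yg\rangle|\ge e^{-o(n)}\|e_yg\|$. As $e_yg$ is a multiple of a Gaussian packet, the claim is proved. ∎

### 3.6 Discussion

Some localization is necessary. Let $\psi_L$ be the normalized comb proportional to $\sum_{k\in\mathbb Z}e^{-\pi k^2/L^2}e^{-\pi L^2(x-k)^2}$, of the kind used in [20]. By Poisson summation, both $\psi_L$ and its Fourier transform consist of about $L$ teeth of width about $1/L$. Their Shannon and Rényi deficits stay bounded as $L\to\infty$, while their correlations with all Gaussian packets tend to $0$. Take the tensor product of $\psi_L$ with an $(n-1)$-dimensional Gaussian packet, and let $L$ grow fast enough with $n$. The deficit is then $O(1)$, but every Gaussian correlation is below $e^{-n}$.

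Theorem 1 also accounts for the absence of "Gaussianization" noticed in [6]. The packets in the superposition may have unrelated centres and covariances, so its marginals need not approach any Gaussian law. What the rate $1/n$ detects is whether exponentially many packets, or exponentially large coefficients, are needed.

## 4. Concluding remarks and discussion

Under the localization assumptions of Section 2, we have determined the asymptotic minimizers of the Shannon relation and of each Rényi relation with conjugate indices and $1<p<\infty$. No ellipticity, positivity or product structure is required.

Read in the opposite direction, Theorem 1 is an improved uncertainty relation. For all $K,\epsilon>0$ there is $c>0$ such that, for all large $n$,
$$E|X|^2+E|\tilde X|^2\le Kn\ \text{ and }\ \sup_g|\langle\Psi,g\rangle|\le e^{-\epsilon n}\quad\Longrightarrow\quad\frac{H(X)+H(\tilde X)}n\ge1+\log\pi+c.$$
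Otherwise a sequence of counterexamples would contradict the theorem.

Our argument is qualitative and gives no value for $c$. We also do not characterize the minimizers that are not localized. The comb example suggests that such a description should allow lattice structure in $o(n)$ directions.

## References

[1] I. Bialynicki-Birula, J. Mycielski, Uncertainty relations for information entropy in wave mechanics, Commun. Math. Phys. 44 (1975) 129–132.

[2] W. Beckner, Inequalities in Fourier analysis, Ann. of Math. 102 (1975) 159–182.

[3] E. H. Lieb, Gaussian kernels have only Gaussian maximizers, Invent. Math. 102 (1990) 179–208.

[4] M. Özaydin, T. Przebinda, An entropy-based uncertainty principle for a locally compact abelian group, J. Funct. Anal. 215 (2004) 241–252.

[5] S. Abe, A. K. Rajagopal, Information theoretic approach to statistical properties of multivariate Cauchy–Lorentz distributions, J. Phys. A 34 (2001) 8727–8731.

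[6] S. Zozor, C. Vignat, On classes of non-Gaussian asymptotic minimizers in entropic uncertainty principles, Physica A 375 (2007) 499–517.

[7] D. Puertas-Centeno, I. V. Toranzo, J. S. Dehesa, Heisenberg and entropic uncertainty measures for large-dimensional harmonic systems, arXiv:1704.03677.

[8] D. Puertas-Centeno, N. M. Temme, I. V. Toranzo, J. S. Dehesa, Entropic uncertainty measures for large dimensional hydrogenic systems, arXiv:1709.09489.

[9] M. Christ, A sharpened Hausdorff–Young inequality, arXiv:1406.1210.

[10] N. El Fartass, L. Gavalakis, I. Kontoyiannis, $L^1$ stability of the entropy power inequality in $\mathbb R^d$ without moment assumptions, arXiv:2611.27790.

[11] R. Eldan, J. Lehec, Y. Shenfeld, Stability of the logarithmic Sobolev inequality via the Föllmer process, arXiv:1903.04522.

[12] E. H. Lieb, Integral bounds for radar ambiguity functions and Wigner distributions, J. Math. Phys. 31 (1990) 594–599.

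[13] E. A. Carlen, Some integral identities and inequalities for entire functions and their application to the coherent state transform, J. Funct. Anal. 97 (1991) 231–249.

[14] R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, arXiv:1612.04346.

[15] A. Dembo, T. M. Cover, J. A. Thomas, Information theoretic inequalities, IEEE Trans. Inform. Theory 37 (1991) 1501–1518.

[16] M. H. M. Costa, A new entropy power inequality, IEEE Trans. Inform. Theory 31 (1985) 751–760.

[17] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005) 1261–1282.

[18] M. Ledoux, The Concentration of Measure Phenomenon, Amer. Math. Soc., 2001.

[19] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

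[20] D. Gottesman, A. Kitaev, J. Preskill, Encoding a qubit in an oscillator, Phys. Rev. A 64 (2001) 012310.
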